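\documentclass[prb,onecolumn]{revtex4}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{Fermionic replicas, Ginibre twins, and undetermined correlation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Exact fermionic replica partition functions are shown not to determine the spectrum of Ginibre's ensemble of complex $N\times N$ matrices. For every $N\ge3$ there are ensembles with a different eigenvalue law in which every average of a product of characteristic polynomials and their conjugates takes exactly its Ginibre value. They share Ginibre's Toda lattice and Painlev\'e transcendents at all positive integer replica numbers. The ambiguity survives as $N\to\infty$. One such ensemble has no level repulsion in the central part of the spectrum. With probability $1-{\cal O}(1/N)$, a second has of order $N$ degenerate eigenvalues, and a third has all but $\varepsilon N$ eigenvalues on a square lattice whose period, in units of the mean level spacing, depends only on $\varepsilon>0$. Uniqueness does hold for $N\le2$, for the Gaussian unitary ensemble among Hermitean ensembles, and for determinants that carry a mass term.
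\end{abstract}

\maketitle

What a fermionic replica field theory computes for a non-Hermitean $N\times N$ random matrix ${\cal H}$ is the family of averages
\begin{equation}
\label{data}
\Big\langle \prod_{i=1}^{p}\chi(z_i)\prod_{j=1}^{q}\overline{\chi(w_j)}\Big\rangle ,
\qquad \chi(z)=\det(z-{\cal H}),
\end{equation}
where $p,q\ge0$ are integers and $z_i,w_j\in\CC$. It includes the replica partition functions $Z_n(z_1,\dots,z_p)=\langle\prod_i|\chi(z_i)|^{2n}\rangle$ with $n\in{\mathbb N}$. Correlations of the eigenvalues $\lambda_1,\dots,\lambda_N$ are then sought from the replica limit
\begin{equation}
\label{limit}
\Big\langle\prod_{i=1}^p\sum_{\ell=1}^N\delta^2(z_i-\lambda_\ell)\Big\rangle
=\lim_{n\to0}\frac1{(\pi n)^p}\prod_{i=1}^p\frac{\partial^2}{\partial z_i\partial\bar z_i}\,Z_n(z_1,\dots,z_p),
\end{equation}
which requires a continuation away from integer $n$. This Letter asks how much of the left side of (\ref{limit}) is fixed when all the averages (\ref{data}) are known without error.

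{\it Kanzieper's prescription}.---Consider Ginibre's ensemble \cite{G-1965}, with matrix density $\pi^{-N^2}\exp(-\tr{\cal H}{\cal H}^\dagger)$. Its eigenvalues have density proportional to $|\Delta(\lambda)|^2\prod_ie^{-|\lambda_i|^2}$, where $\Delta$ is the Vandermonde determinant. Their correlation functions are
\begin{equation}
\label{kernel}
R_k=\det[K_N(z_i,z_j)]_{i,j=1}^k,\qquad
K_N(z,w)=\frac1\pi e^{-(|z|^2+|w|^2)/2}\sum_{j<N}\frac{(z\bar w)^j}{j!} .
\end{equation}
In particular $R_1\le\pi^{-1}$ and $R_2\le\pi^{-2}$. For large $N$ the eigenvalues fill the disc of radius $\sqrt N$ (the circular law), so the level spacing is of order one. In the bulk, $R_2(z,z+\omega)\to\pi^{-2}(1-e^{-|\omega|^2})$.

Kanzieper \cite{K-2002} traced the inconsistencies of earlier replica calculations to the approximate evaluation of $Z_n$. He evaluated the fermionic $\sigma$ models of several ensembles exactly, among them the Ginibre models of Nishigaki and Kamenev \cite{NK-2002}. The answers are Painlev\'e transcendents with $n$ as a parameter, and continuing that parameter gives the correct correlation functions. All averages (\ref{data}) are now known for Ginibre's ensemble \cite{AV-2003}. The one-point continuation has been confirmed by separate arguments \cite{K-2003,DS-2022}, and related continuations are being applied to new non-Hermitean problems \cite{Recent}. Uniqueness of the continuation was left aside, as Ref.~\cite{K-2003} points out. Two kinds of obstruction were known.

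(i) The first concerns one random variable. Ambiguity of the continuation is an old objection to replicas \cite{Critique}. Tanaka \cite{T-2007} gave positive variables with equal integer moments and different mean logarithms. It is also known that the cube of a Gaussian variable, or a product of three independent exponential ones, is not determined by its moments \cite{Scalar}. Such examples do not settle the matrix problem. There the values $\chi(z)$ at all points must come from a single random monic polynomial, and all their joint moments must be kept. For the Gaussian unitary ensemble (GUE) these constraints restore uniqueness; see Theorem 3.

(ii) The second concerns a limited number of replicas. Tao's alternative to the circular unitary ensemble lives on the $2N$-th roots of unity and reproduces the averages (\ref{data}) of that ensemble for $p,q\le N$ \cite{Tao}. Lagarias and Rodgers studied such lattice mimicry for infinite point processes \cite{LR}. The agreement fails for higher moments, which Rodgers and Vallabhaneni computed \cite{RV}.

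For Ginibre's ensemble we obtain agreement to all orders, together with spectral differences that do not fade as $N\to\infty$. We know of no earlier example of this kind.

{\it Ginibre twins}.---Call an ensemble of complex $N\times N$ matrices a {\it twin} if all its averages (\ref{data}) converge absolutely and equal those of Ginibre's ensemble of the same size. Equivalently, the coefficients of $\chi$ and their conjugates have the Ginibre joint moments.

This is a property of the eigenvalue law. Any eigenvalue law is realised by a unitarily invariant ensemble, on conjugating ${\rm diag}(\lambda)$ by an independent Haar unitary. If the law has a density $\Xi(\lambda)$ relative to Ginibre's, one may instead use the matrix density $\pi^{-N^2}\Xi\exp(-\tr{\cal H}{\cal H}^\dagger)$; we then say that the twin {\it has a density}. Eigenvalues are counted with algebraic multiplicity. In general $R_m$ denotes the measure given by $\int\varphi\,dR_m=\langle\sum\varphi(\lambda_{i_1},\dots,\lambda_{i_m})\rangle$, with the sum over distinct indices.

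Our first claim is that any finite pattern of eigenvalues can be planted with positive density. Let ${\cal A}_N$ be the set of Gaussian integers $a\in{\mathbb Z}[i]$ with $|a|\le\sqrt N/2$.

\medskip\noindent
{\bf Theorem 1.} {\it For each integer $m\ge1$ and each $r\ge1$ there are $c,C>0$ with the following property. For every probability measure $\sigma$ on $\{y\in\CC^m:\max_i|y_i|\le r\}$ and every $N\ge m+2$, there is a twin such that
\begin{equation}
\label{plant}
\int\varphi\,dR_m\ \ge\ c\sum_{a\in{\cal A}_N}\int\varphi(a+y_1,\dots,a+y_m)\,\sigma(dy)
\end{equation}
for all Borel $\varphi\ge0$. With probability at least $1-C/N$, its spectrum contains at least $cN$ disjoint $m$-tuples $(a+y_1,\dots,a+y_m)$, with distinct $a\in{\cal A}_N$ and with each $y$ in the support of $\sigma$. If $\sigma$ has a density, so does the twin.}
\medskip

For $\sigma=\delta_0$ this gives $cN$ eigenvalues of multiplicity at least $m$. Next take $m=2$ and $y=(u,u+\omega)$, where $u$ is uniform on the unit square centred at $0$, and $\omega$ is independent with any density $\varrho$ on the unit disc. The twin has a density, and almost everywhere
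\begin{equation}
\label{norepulsion}
R_2(z,z+\omega)\ge c\,\varrho(\omega),\qquad |z|\le\sqrt N/2-1,
\end{equation}
with an absolute constant $c>0$. A constant $\varrho$ removes level repulsion, and $\varrho\propto|\omega|^{-1}$ turns it into attraction.

Our second claim is that nearly the whole spectrum can be made discrete.

\medskip\noindent
{\bf Theorem 2.} {\it For each $\varepsilon>0$ there are $\delta,C>0$ with the following property. Let $\Lambda\subset\CC$ meet every closed disc of radius $\delta$; for example, $\Lambda=\delta\,{\mathbb Z}[i]$. Then for every $N$ there is a twin in which, with probability at least $1-C/N$, at least $(1-\varepsilon)N$ eigenvalues belong to $\Lambda$.}
\medskip

{\it A twin in closed form}.---The source of the ambiguity can be seen with three eigenvalues. Put $\zeta=e^{2\pi i/3}$ and make the unitary change of variables
\[
w=\frac{\lambda_1+\lambda_2+\lambda_3}{\sqrt3},\qquad
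u=\frac{\lambda_1+\zeta\lambda_2+\zeta^2\lambda_3}{\sqrt3},\qquad
v=\frac{\lambda_1+\zeta^2\lambda_2+\zeta\lambda_3}{\sqrt3}.
\]
With $x=|u|^2$ and $y=|v|^2$, define
\begin{equation}
\label{explicit}
h=(x^3-y^3)\,e^{-x-y}\sin\big(2\sqrt3\,(x-y)\big),\qquad
\Xi=1+\frac12\binom N3^{-1}\sum_{i<j<k}h(\lambda_i,\lambda_j,\lambda_k).
\end{equation}
A transposition exchanges $x$ and $y$, so $h$ is symmetric. Since $|h|\le27/e^3<2$, the weight $\Xi$ is positive. It is not identically $1$: take one triple with $h\ne0$ and move all other points far from it and from each other.

The weight $\Xi$ defines a twin for every $N\ge3$. To check this, fix $\lambda_4,\dots,\lambda_N$. The product of $|\Delta|^2$ with the observable in (\ref{data}) is $F\overline G$, where $F$ and $G$ are polynomials invariant under cyclic permutations of $\lambda_1,\lambda_2,\lambda_3$. They contain only monomials $w^\ell u^jv^k$ with $j\equiv k\pmod3$. After integration over the phases of $u$ and $v$, the contribution of $h(\lambda_1,\lambda_2,\lambda_3)$ is a linear combination of the imaginary parts of
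\[
\int_0^\infty\!\!\int_0^\infty x^jy^k e^{-2(x+y)+2\sqrt3\,i(x-y)}\,dx\,dy
=\frac{j!\,k!}{4^{j+k+2}}\,e^{i\pi(j-k)/3},\qquad j\equiv k\pmod 3 .
\]
These numbers are real, so the contribution vanishes. The use of an oscillating factor goes back to Stieltjes \cite{S-1894}.

The normalisation that keeps (\ref{explicit}) positive makes it a weak perturbation at large $N$. For Theorems 1 and 2 we must alter of order $N$ groups of eigenvalues at once.

{\it Clusters and moment-preserving moves}.---The construction combines two facts. The interaction between clusters of eigenvalues is polynomial in the coefficients of their characteristic polynomials. Within a cluster, all roots but two can be moved at the cost of a bounded reweighting. Below, a {\it polynomial observable} is a polynomial in such coefficients and their complex conjugates. It may depend arbitrarily on the sizes of the clusters.

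(i) To form the clusters, fix $L\ge1$, let $Q=[-L/2,L/2]^2\subset\CC$, and set $\rho(z)=\pi^{-1}\int_Qe^{-|z-w|^2}d^2w$. Then
\begin{equation}
\label{rho}
\sum_{a\in L{\mathbb Z}[i]}\rho(z-a)=1,\qquad \int\rho\,d^2z=L^2,\qquad
c_Le^{-2|z|^2}\le\rho(z)\le\min(1,L^2/\pi)
\end{equation}
with $c_L>0$. Choose a finite set ${\cal A}\subset L{\mathbb Z}[i]$. Label each Ginibre eigenvalue $\lambda$ independently: by $a\in{\cal A}$ with probability $\rho_a(\lambda)=\rho(\lambda-a)$, and by $*$ with the remaining probability $\rho_*(\lambda)$.

Let ${\cal P}_k\cong\CC^k$ be the space of polynomials $f=z^k+f_1z^{k-1}+\dots+f_k$, with Lebesgue measure $df$; the space ${\cal P}_0$ is one point of unit mass. Write the eigenvalues labelled $a$ as $a+x_1,\dots,a+x_{k_a}$, and encode them by $f^a(z)=\prod_i(z-x_i)$. Define $f^*$ in the same way without a shift. Then
\begin{equation}
\label{chi}
\chi(z)=f^*(z)\prod_{a\in{\cal A}}f^a(z-a).
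\end{equation}
The map from roots to coefficients is generically $k!$-to-one, with real Jacobian $|\Delta(x)|^2$. Hence the joint law of the cluster polynomials is
\begin{equation}
\label{mu}
\mu=D\cdot\gamma_*(df^*)\prod_{a\in{\cal A}}\gamma_a(df^a).
\end{equation}
On ${\cal P}_k$ we have $\gamma_*(df)=\prod_i\rho_*(x_i)e^{-|x_i|^2}df$ and, because $f_1=-\sum_ix_i$,
\begin{equation}
\label{gamma}
\gamma_a(df)=u_a(f_1)W(f)\,df,\qquad
u_a(f_1)=e^{-k|a|^2+2{\rm Re}(\bar af_1)},\qquad
W(f)=\prod_{i=1}^k\rho(x_i)e^{-|x_i|^2}.
\end{equation}
The factor $D$ vanishes unless the degrees add up to $N$. Otherwise it is a positive constant times the product of $|\lambda_i-\lambda_j|^2$ over pairs with different labels, which is a product of squared moduli of resultants. Thus {\it $D$ is a nonnegative polynomial observable}.

(ii) To define a move, let $k\ge3$, $f\in{\cal P}_k$ and $y\in\CC^{k-2}$. Let $T_yf$ be $f$ minus its remainder on division by $\prod_i(z-y_i)$. The remainder has degree at most $k-3$. So $T_yf$ is monic, has $y_1,\dots,y_{k-2}$ among its roots, and has the same $f_1$ and $f_2$ as $f$. It depends polynomially on $(y,f)$.

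Fix $r\ge1$, and let $B_k\subset{\cal P}_k$ consist of the polynomials with all roots in $|x|\le r$. A {\it rule} assigns to each $f\in B_k$, measurably, a deterministic or random $y$ with $\max_i|y_i|\le r+1$. Let $\alpha_{a,k}$ be the image of $\one_{B_k}\gamma_a$ under $f\mapsto T_yf$, averaged over $y$. It is a positive measure with compact support.

\medskip\noindent
{\bf Lemma 1.} {\it Suppose a rule satisfies $|T_yf-f|\le d$ in the Euclidean norm on coefficients. Then there is a real Borel function $b$ on ${\cal P}_k$ with $|b|\le C_0d$ such that, for every polynomial observable $P$,
\begin{equation}
\label{move}
\int P\,d\alpha_{a,k}=\int_{{\cal P}_k}P\,(\one_{B_k}+b)\,d\gamma_a .
\end{equation}
The constant $C_0$ depends only on $k$, $r$ and $L$.}
\medskip

{\it Proof.} We use a product of the type introduced by Ingham \cite{I-1934},
\[
\phi(t)=\frac{\sin4t}{\pi t}\prod_{j=1}^\infty\frac{\sin(\beta_jt)}{\beta_jt},\qquad \beta_j=j^{-4/3},\qquad \sum_j\beta_j<4 .
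\]
For $|{\rm Im}\,t|\le1$ the $j$-th factor has modulus at most $e^{\beta_j}\min(1,|\beta_jt|^{-1})$, and $|\beta_jt|\ge e$ for $j\le(|t|/e)^{3/4}$. Together with Cauchy's estimate this gives $|\phi(t)|+|\phi'(t)|\le C\exp(-c|t|^{3/4})$ on the real line.

The Fourier transform of $\phi$ is the indicator of $[-4,4]$ convolved with a probability measure supported in $[-\sum\beta_j,\sum\beta_j]$. It equals $1$ near the origin. Hence $\int\phi=1$ and all higher moments of $\phi$ vanish. The function $\Phi(v)=\prod_\ell\phi(v_\ell)$ on ${\mathbb R}^{2k-4}$ therefore satisfies, for every polynomial $P$,
\begin{equation}
\label{repro}
P(t)=\int P(v)\Phi(v-t)\,dv,\qquad |\Phi(v)|+|\nabla\Phi(v)|\le Ce^{-c|v|^{3/4}} .
\end{equation}

Write $f=(s,t)$ with $s=(f_1,f_2)$ and $t=(f_3,\dots,f_k)\in{\mathbb R}^{2k-4}$. Then $T_yf=(s,t')$. With ${\mathbb E}_y$ the average over the rule, define
\begin{equation}
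\label{b}
b(s,v)=\frac1{W(s,v)}\int dt\,\one_{B_k}(s,t)\,W(s,t)\,{\mathbb E}_y\big[\Phi(v-t')-\Phi(v-t)\big].
\end{equation}
The factor $u_a$ depends only on $s$. So (\ref{repro}) and Fubini's theorem give
\[
\int Pb\,d\gamma_a=\int_{B_k}{\mathbb E}_y\big[P(T_yf)-P(f)\big]\,\gamma_a(df),
\]
which is (\ref{move}).

It remains to bound $b$. In (\ref{b}) the variables $s,t,t'$ stay in bounded sets that depend only on $k$ and $r$. Since $W\le1$ and $|t'-t|\le d$, the integral is at most $Cd\exp(-c|v|^{3/4})$ in modulus. Every root of a monic polynomial obeys $|x|\le2\max_j|f_j|^{1/j}$. For bounded $s$, the lower bound in (\ref{rho}) therefore gives
\begin{equation}
\label{tail}
W(s,v)\ge c_L^k\exp\Big(-3\sum_i|x_i|^2\Big)\ge c\exp\big(-C|v|^{2/3}\big).
\end{equation}
As $3/4>2/3$, the quotient in (\ref{b}) is at most $C_0d$ in modulus. $\square$

We now put (i) and (ii) together. Choose a set of cluster sizes ${\cal K}\subset\{3,\dots,M\}$, and a rule for each $a\in{\cal A}$ and $k\in{\cal K}$. Let $\eta$ bound the moduli of all the functions $b=b_{a,k}$ of Lemma 1, and put $\theta=1/(1+\eta)$. Set $\alpha_a=\sum_{k\in{\cal K}}\alpha_{a,k}$. Define $g_a=\theta(\one_{B_k}+b_{a,k})$ on ${\cal P}_k$ for $k\in{\cal K}$, and $g_a=0$ in all other degrees. Then $|g_a|\le1$.

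Give each cluster a mark $\xi_a\in\{0,1\}$, where $\xi_a=1$ means that it has been moved, and define
\begin{equation}
\label{nu}
\nu=D\cdot\gamma_*(df^*)\prod_{a\in{\cal A}}\Big[(1-g_a)\,\gamma_a(df^a)\,\delta_{\xi_a,0}+\theta\,\alpha_a(df^a)\,\delta_{\xi_a,1}\Big].
\end{equation}
Every factor is nonnegative. The number of eigenvalues placed by the rules is $Y=\sum_a(k_a-2)\xi_a$.

\medskip\noindent
{\bf Lemma 2.} {\it The measure $\nu$ has total mass one, and under $\nu$ the polynomial (\ref{chi}) defines a twin. Moreover, with $F=\sum_a(k_a-2)g_a(f^a)$,}
\begin{equation}
\label{Y}
\langle Y\rangle_\nu=\langle F\rangle_\mu,\qquad \Var_\nu Y\le5M^2N .
\end{equation}

{\it Proof.} Let $P$ be a polynomial observable of all the clusters, and let $S\subset{\cal A}$. For fixed degrees, $DP$ is a finite sum of products of monomials, one for each cluster. Each measure in (\ref{mu}) and (\ref{nu}) has finite moments, so the integrals of these products factorise. By Lemma 1, the $a$-th bracket in (\ref{nu}) has the moments of $\gamma_a$ when summed over $\xi_a$. When restricted to $\xi_a=1$, it has the moments of $g_a\gamma_a$. Therefore
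\begin{equation}
\label{master}
\Big\langle P\prod_{a\in S}\xi_a\Big\rangle_\nu=\Big\langle P\prod_{a\in S}g_a(f^a)\Big\rangle_\mu .
\end{equation}
The case $S=\emptyset$ shows that $\nu$ is a probability measure and reproduces every average (\ref{data}). The cases $|S|=1,2$ give the first identity in (\ref{Y}) and
\begin{equation}
\label{var}
\Var_\nu Y=\Var_\mu F+\Big\langle\sum_a(k_a-2)^2(g_a-g_a^2)\Big\rangle_\mu\le\Var_\mu F+MN .
\end{equation}
Here we used $g_a-g_a^2\le1/4$, that $g_a=0$ unless $3\le k_a\le M$, and $\sum_ak_a\le N$.

The bound needed for $\Var_\mu F$ is a weak form of concentration for determinantal processes \cite{PP-2014}, and has a short direct proof. The labelled eigenvalues have density $|\Psi|^2$, where $\Psi$ is the normalised Slater determinant of the orthonormal functions
\[
\psi_j(z,a)=\sqrt{\rho_a(z)}\,z^je^{-|z|^2/2}/\sqrt{\pi j!},\qquad 0\le j<N,\quad a\in{\cal A}\cup\{*\}.
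\]
Let $\Pi_i$ be the orthogonal projection onto their span in the $i$-th variable. Since $F\Psi$ is antisymmetric, $\Pi_1\cdots\Pi_N(F\Psi)=\langle F\rangle_\mu\Psi$. Let $F^{(i)}$ be $F$ evaluated with the $i$-th eigenvalue deleted. It does not depend on the $i$-th variable, so $(1-\Pi_i)(F^{(i)}\Psi)=0$. The deletion changes at most one term of $F$, so $|F-F^{(i)}|\le2M$. Commuting projections satisfy $1-\prod_i\Pi_i\le\sum_i(1-\Pi_i)$, and thus
\[
\Var_\mu F\le\sum_i\|(1-\Pi_i)(F\Psi)\|^2\le\sum_i\|(F-F^{(i)})\Psi\|^2\le4M^2N .
\]
With (\ref{var}) this proves (\ref{Y}). $\square$

Equation (\ref{master}) expresses the statistics of the moves through the undeformed ensemble. All remaining estimates can therefore be made with the kernel (\ref{kernel}).

{\it Level repulsion revisited}.---To prove Theorem 1, take $L=1$, ${\cal A}={\cal A}_N$ and ${\cal K}=\{k\}$ with $k=M=m+2$. Let the rule draw $y$ from $\sigma$, regardless of $f$ and $a$. Then $\eta$ and $\theta$ can be chosen to depend only on $m$ and $r$, as will all constants in this section. Since moves preserve $f_1$, we have $\alpha_a=u_a\alpha_0$. The measure $\alpha_0$ is supported in a compact set ${\cal C}\subset{\cal P}_k$ that depends only on $m$ and $r$.

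Let $D_a(f^a)$ be the integral of $D$ over all the other clusters against the measures in (\ref{mu}). Then $D_au_aW$ is the density of $f^a$ under $\mu$, and it is continuous on ${\cal P}_k$. We claim that
\begin{equation}
\label{lower}
D_a(f)\,u_a(f_1)\,W(f)\ge c_1>0\qquad\text{for }f\in{\cal C},\ a\in{\cal A}_N,\ N\ge k .
\end{equation}
By continuity we may assume that $f$ has simple roots $x_1,\dots,x_k$. The density is then
\begin{equation}
\label{janossy}
\prod_{i=1}^k\rho(x_i)\ \cdot\ \frac{R_k(a+x_1,\dots,a+x_k)}{|\Delta(x)|^2}\ \cdot\ \Big\langle\prod_{j=1}^{N-k}\big(1-\rho_a(\lambda_j)\big)\Big\rangle' .
\end{equation}
Here $R_k$ is Ginibre's, and the prime denotes the law of the other eigenvalues given $k$ of them at $a+x_i$. The first factor is bounded below on ${\cal C}$.

For the third factor, note that the primed law is proportional to $|\Delta(\lambda)|^2\prod_j|f(\lambda_j-a)|^2e^{-|\lambda_j|^2}$. It is determinantal, and its kernel projects onto the functions $f(z-a)q(z)e^{-|z|^2/2}$ with $\deg q<N-k$. These form a subspace of the range of $K_N$, so the primed level density is at most $K_N(z,z)\le1/\pi$. Since $\rho\le1/\pi$, we have $\ln(1-\rho)\ge-2\rho$. By Jensen's inequality the third factor is at least $e^{-2/\pi}$.

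For the second factor, extract common factors from the rows and columns in (\ref{kernel}):
\[
R_k(a+x_1,\dots,a+x_k)=\pi^{-k}e^{-\sum_i|x_i|^2}\det\big[E_{N,a}(x_i,\bar x_j)\big],
\]
\[
E_{N,a}(x,x')=e^{xx'}\Big(1-e^{-w}\sum_{j\ge N}\frac{w^j}{j!}\Big),\qquad w=(a+x)(\bar a+x').
\]
If $|x|,|x'|\le\ell$, then ${\rm Re}\,w\ge-2\ell^2$ and $|w|\le(\sqrt N/2+\ell)^2$. For large $N$ the subtracted term is at most $2e^{2\ell^2}(e|w|/N)^N$ in modulus, which tends to zero because $e<4$. Hence $E_{N,a}(x,x')\to e^{xx'}$ uniformly on compact sets, and uniformly in $a\in{\cal A}_N$.

Dividing the determinant by $|\Delta(x)|^2$ replaces its entries by divided differences in both variables. By Cauchy's formula these converge uniformly as well. The Cauchy--Binet expansion of the limit has nonnegative terms, and its first term gives $\det[e^{x_i\bar x_j}]\ge|\Delta(x)|^2/\prod_{j<k}j!$. This bounds the second factor from below for all large $N$. For the finitely many remaining $N\ge k$, the point $a$ is bounded, and the first Cauchy--Binet term of (\ref{kernel}) itself gives the bound. This proves (\ref{lower}).

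Now fix $f^a$ in (\ref{nu}) and integrate over all other clusters and marks. Each of the other brackets has the moments of the measure it replaces, so the result is again $D_a(f^a)$. The law of $f^a$ under $\nu$, restricted to the event $\xi_a=1$, is therefore
\begin{equation}
\label{marginal}
\theta\,D_au_a\,\alpha_0\ \ge\ \theta c_1\,\alpha_0,
\end{equation}
by (\ref{lower}) and $W\le1$. Up to its total mass $c_2=\int_{B_k}W\,df>0$, the measure $\alpha_0$ is the law of $T_yf$ with $y$ distributed as $\sigma$, and $y_1,\dots,y_m$ are roots of $T_yf$. Counting only the $m$-tuples that lie within a single moved cluster, we obtain (\ref{plant}) with constant $\theta c_1c_2$.

Equation (\ref{marginal}) also gives $\langle\sum_a\xi_a\rangle_\nu\ge\theta c_1c_2|{\cal A}_N|\ge c_3N$. Here $Y=m\sum_a\xi_a$. By (\ref{Y}) and Chebyshev's inequality, at least $c_3N/2$ clusters are moved with probability at least $1-C/N$. Each contains a tuple of the required form.

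Finally, $T_yf$ is $\prod_i(z-y_i)$ times a monic quadratic. For fixed $y$, the coefficients of the quadratic are an invertible affine function of $(f_1,f_2)$. If $\sigma$ has a density, then $y$ and the roots of the quadratic have a joint density. So each $\alpha_a$ is absolutely continuous, and the twin has a density. Theorem 1 is proved.

{\it Spectra on a lattice}.---To prove Theorem 2, assume $\varepsilon<1$ and put $\eta=\varepsilon/6$. It suffices to treat $N\ge N_0(\varepsilon)$, since the assertion is empty for $N\le C$. We choose $L$, then $M$ and $r$, and then $\delta$.

Take $L$ with $26/L^2\le\eta$, and let ${\cal A}=\{a\in L{\mathbb Z}[i]:|a|\le2\sqrt N\}$. Since $4\pi<13$, we have $2|{\cal A}|\le\eta N$ for large $N$. The function $\rho_*$ tends to zero uniformly on $|z|\le\frac32\sqrt N$. By the circular law, the expected number of eigenvalues labelled $*$ is therefore at most $\eta N$ for large $N$.

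Call a cluster {\it bad} if $k_a>M$ or if $f^a$ has a root outside $|x|\le r$. Let $k_a'$ be the number of such roots. The bounds $R_1\le\pi^{-1}$ and $R_2\le\pi^{-2}$ give
\[
\langle k_a\one_{\rm bad}\rangle_\mu\le\frac{\langle k_a(k_a-1)\rangle_\mu}{M}+\langle k_ak_a'\rangle_\mu
\le\frac{L^4}{\pi^2M}+\Big(\frac1\pi+\frac{L^2}{\pi^2}\Big)\int_{|x|>r}\rho\,d^2x .
\]
Choose $M\ge3$ and $r\ge1$ so that the right side is at most $2$, and let ${\cal K}=\{3,\dots,M\}$. Write $B=\bigcup_{k\in{\cal K}}B_k$. Every cluster satisfies $(k_a-2)\one_B(f^a)\ge k_a-2-k_a\one_{\rm bad}$. Summing over $a$ gives
\begin{equation}
\label{good}
\Big\langle\sum_a(k_a-2)\one_B(f^a)\Big\rangle_\mu\ge(1-\eta)N-4|{\cal A}|\ge(1-3\eta)N .
\end{equation}

Let $\delta\le1/3$. Tile the plane by half-open squares of side $2\delta$, and select a point of $\Lambda$ in the closed disc inscribed in each. This defines a Borel map $\tau:\CC\to\Lambda$ with $|\tau(z)-z|\le3\delta$. For $f\in B_k$, order the roots lexicographically and use the rule
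\[
y_i=\tau(a+x_i)-a,\qquad i=1,\dots,k-2 .
\]
The map $(y,f)\mapsto T_yf$ is polynomial, and it returns $f$ when $y=(x_1,\dots,x_{k-2})$. Hence $|T_yf-f|\le C(M,r)\,\delta$. By Lemma 1 we can fix $\delta$, depending only on $\varepsilon$, so that all $|b_{a,k}|\le\eta$. Equations (\ref{Y}) and (\ref{good}) then yield
\[
\langle Y\rangle_\nu\ge\frac{(1-3\eta)N-\eta N}{1+\eta}\ge(1-5\eta)N .
\]
By Chebyshev's inequality, $Y\ge(1-6\eta)N$ with probability at least $1-5M^2/(\eta^2N)$. At least $Y$ eigenvalues lie in $\Lambda$, so Theorem 2 is proved.

{\it What replicas do determine}.---The construction leaves two coefficients of each cluster untouched, and it needs complex roots. Both features reflect real restrictions.

\medskip\noindent
{\bf Theorem 3.} {\it Fix $N$.

(a) In every twin, $(\tr{\cal H},\tr{\cal H}^2)$ has its Ginibre joint law. For $N\le2$ every twin therefore has the Ginibre eigenvalue law. For $N\ge2$, at least two eigenvalues of a twin almost surely lie outside any given countable set.

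(b) Suppose two ensembles of Hermitean matrices have the same finite averages (\ref{data}), and one of them satisfies $\langle\exp(c\tr{\cal H}^2)\rangle<\infty$ for some $c>0$. Then their eigenvalue laws coincide. This covers the GUE and the chiral GUE.

(c) Suppose an ensemble of complex matrices reproduces the Ginibre values of
\[
\Big\langle\prod_{j=1}^p\det\big[\kappa_j+(z_j-{\cal H})(z_j-{\cal H})^\dagger\big]\Big\rangle
\]
for all $p\ge1$, $z_j\in\CC$ and $\kappa_j>0$. Then it has the Ginibre eigenvalue law.}
\medskip

{\it Proof.} In (a), both traces are polynomial in the coefficients of $\chi$. In Ginibre's ensemble they have a finite exponential moment, because $\tr{\cal H}$ is Gaussian and $|\tr{\cal H}^2|\le\tr{\cal H}{\cal H}^\dagger$. Their moments thus determine their joint law, which has a density on $\CC^2$ when $N\ge2$. If $N-1$ eigenvalues lie in a fixed countable set, the pair of traces lies on one of countably many curves $\lambda\mapsto(s_1+\lambda,s_2+\lambda^2)$. This event has probability zero.

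Parts (b) and (c) use a standard argument for multidimensional moment problems; compare Ref.~\cite{PS-2008}. Suppose two laws of a real random vector $X$ have equal moments. Suppose that a polynomial $t$ satisfies $t(X)\ge0$ and $|X|\le C(1+t(X))^N$ almost surely under both, and that $\langle e^{ct}\rangle$ is finite under one. By monotone convergence it is finite under both. For every polynomial $P$, the two functions $u\mapsto\langle Pe^{iut}\rangle$ are analytic for $|{\rm Im}\,u|<c/2$ and have the same Taylor series at $0$, so they coincide. Hence the two values of $\langle P\one_{t\le T}\rangle$ agree for every $T$. On the event $t\le T$ the vector $X$ is bounded, and Weierstrass' theorem shows that the laws agree.

For (b), let $X$ consist of the coefficients of $\chi$, and take $t=\tr{\cal H}^2$. For (c), fix $z_1,\dots,z_p$. Let $X$ consist of the coefficients of the $p$ determinants as polynomials in $\kappa_j$, and take $t=\sum_j\tr(z_j-{\cal H})(z_j-{\cal H})^\dagger$. The constant coefficients are $|\chi(z_j)|^2$, so their joint laws are determined. The values of $|\chi|$ on a countable dense set determine the monic polynomial $\chi$. $\square$

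We close with three remarks.

(i) The Ginibre correlation functions obtained in Ref.~\cite{K-2002} are correct. Theorems 1 and 2 show that they cannot be deduced from the integer data alone. For every twin, the true $Z_n$ is analytic in ${\rm Re}\,n>0$ and logarithmically convex for $n>0$. It takes the Ginibre values at all positive integers, and it obeys the same bound $|Z_n|\le1+Z_{\lceil{\rm Re}\,n\rceil}$. None of these properties can select the Ginibre continuation, and neither can the requirement that $Z_n$ come from a matrix ensemble.

(ii) A derivation of Ginibre statistics from (\ref{data}) must therefore use something more. Theorem 3(c) shows that the mass term of Hermitisation \cite{Herm} is sufficient. Other candidates are bosonic partition functions, as in the approach of Splittorff and Verbaarschot \cite{SV-2004}, and structural hypotheses on ${\cal H}$. Our construction imposes no independence on the matrix entries, so it says nothing against universality for matrices with independent entries.

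(iii) Our moves act on the scale of the level spacing. We do not know whether a sequence of twins can violate the circular law. Nor do we know whether $\delta$ in Theorem 2 can be taken independent of $\varepsilon$; by Theorem 3(a), at least two eigenvalues must always stay off a lattice.

\end{document}
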